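\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\PI}{\boldsymbol{\Pi}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title{\bf Necessary and Sufficient Conditions for Duality of $H_2$ Proxy Norms of Partial Integral Equations}
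\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex controller synthesis for Partial Integral Equations (PIEs) depends on norm identities between a system and its dual. Braghini et al.\ showed that the impulse-to-energy norm of a PIE equals the energy-to-peak norm of its dual, provided that both systems are well-posed. This hypothesis already fails for a scalar delay equation and for a beam with a boundary sensor. In this paper, we characterize the dynamics for which the identity holds for all input and output operators. We consider PIEs in one spatial variable with polynomial parameters and finitely many inputs and outputs, and extend the impulse-to-energy norm to systems without impulse solutions as the $L_1$ to $L_2$ gain. First, we show that it suffices for each input channel of the two systems to accept one nonzero signal. This gives duality of all induced $L_p$ to $L_q$ norms, and it is necessary if the identity is to hold for all input and output operators. Second, under a nondegeneracy condition on the multiplier of the PIE, we prove that the identity holds for all such operators if and only if the pencil of the PIE is regular and hyperbolic in the spatial direction. Hyperbolicity is an algebraic condition on the parameters, and no existence or uniqueness of solutions is assumed.
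\end{abstract}

\section{Introduction}

State-feedback synthesis becomes convex when the performance test is applied to the dual of the closed loop. For Ordinary Differential Equations (ODEs), this step is justified by transposing the transfer function. The Partial Integral Equation (PIE) representation~\cite{gpde} makes the same step formally available for Partial Differential Equations (PDEs) and delay systems. A PIE $G$ has the form $\partial_t(\mcl Tx)=\mcl Ax+\mcl Bw$, $z=\mcl Cx$ with bounded operators, and its dual $G^*$ is defined by $\{\mcl T^*,\mcl A^*,\mcl C^*,\mcl B^*\}$. What must then be proved is that a norm of $G^*$ determines the desired norm of $G$.

Three results of this kind are available. The $L_2$-gain was shown to be self-dual in~\cite{hinf}, and the impulse-to-peak norm in~\cite{i2p}. Most recently, Braghini, Thomas, Shivakumar, Velni and Peet~\cite{source} treated the two time-domain proxies of the $H_2$ norm, impulse-to-energy and energy-to-peak, and proved that
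\begin{equation}\label{eq:source}
\norm{G}_{2,i}=\norm{G^*}_{\infty,2}.
\end{equation}
Their theorem assumes that $G$ has a solution for every impulse and that $G^*$ has a solution for every $L_2$ input. The proof needs these solutions, because it drives each system with the output of the other.

Neither assumption follows from well-posedness of the underlying PDE. The first fails for the scalar delay equation which is Example~1 of~\cite{source}. The second fails for a damped beam whose output is the shear force at one end (see Sec.~\ref{sec:examples} for both). In synthesis, moreover, the assumptions concern a closed loop which has not yet been designed. On the other hand, they cannot simply be deleted: we give systems which have a solution for every impulse and violate Eqn.~\eqref{eq:source} by an arbitrarily large factor.

In this paper, we find the condition which should take their place. We call a system \emph{excitable} if each of its input channels accepts at least one nonzero smooth signal, starting from rest. If $G$ and $G^*$ are excitable, then the $L_p\to L_q$ gain of $G$ equals the $L_{q'}\to L_{p'}$ gain of $G^*$ for all $1\le p,q\le\infty$. The $L_1\to L_2$ gain equals $\norm{G}_{2,i}$ when all impulse solutions exist, so this contains the theorem of~\cite{source}. Conversely, given $\mcl T$ and $\mcl A$, excitability is necessary if the proxy identity is to hold for all $\mcl B$ and $\mcl C$.

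Our main result, Thm.~\ref{thm:main}, then removes all reference to solutions. Assume that the determinant of the multiplier of $\lambda\mcl T-\mcl A$ has a leading coefficient in $\lambda$ which does not vanish on the spatial domain. We show that duality holds for all $\mcl B$ and $\mcl C$ \emph{if and only if} $\lambda\mcl T-\mcl A$ is invertible for an unbounded set of $\lambda$ and the PIE is hyperbolic when the spatial variable is read as the evolution variable. If $\mcl T$ has no multiplier, as for delay systems and for PDEs in which every state is differentiated, the second condition says that
\[
A_0(s)^{-1}\bigl(T_1(s,s)-T_2(s,s)\bigr)\quad\text{has real eigenvalues for all }s,
\]
where $A_0$ is the multiplier of $\mcl A$ and $T_1,T_2$ are the kernels of $\mcl T$. The dividing line is therefore different from that for well-posedness. The backward heat equation passes the test, while the Cauchy--Riemann equations do not.

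Several ingredients come from earlier work. For systems given as convolution operators, formulae for the induced norms are classical~\cite{wilson,chellaboina}, and duality for semigroup systems is treated in~\cite{staffans,tucsnak}. Our intertwining identity is a form of those in~\cite{hinf,source}. Excitability is a channel-by-channel version of the regularized solvability behind convoluted semigroups~\cite{cioranescu,kostic}, and we borrow from that theory the use of Titchmarsh's theorem and of subexponential multipliers. Integrating a PDE in the spatial direction with Gevrey data is familiar from motion planning~\cite{laroche}, and our growth estimate begins with a device from the theory of weakly hyperbolic equations~\cite{cds}. The necessity of real roots is analogous to the Lax--Mizohata theorem~\cite{mizohata}, although here it must be deduced from finitely many trajectories, with no growth bound and with nonlocal boundary conditions. To our knowledge, the resulting characterization of duality is new.

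Sec.~\ref{sec:problem} defines the norms and the hyperbolicity condition. Sec.~\ref{sec:duality} relates duality to excitability. Sec.~\ref{sec:resolvent} gives a resolvent condition for excitability and applies it to state feedback. Secs.~\ref{sec:growth} and~\ref{sec:main} prove the main result, and Sec.~\ref{sec:examples} contains examples.

\medskip\noindent\textbf{Notation:} Operators are calligraphic, $\mcl A^*$ is the adjoint, $|\cdot|$ is the Euclidean norm, and $e_j$ are the unit vectors. For an exponent $p$, $p'$ is the conjugate exponent. On functions, a prime is the derivative in space and a dot the derivative in time. Spaces are complexified when $\lambda\in\mathbb C$. The constants $C,N$ may grow from line to line and never depend on $\lambda$.

\section{System Norms and Problem Statement}\label{sec:problem}

The state space is $X=\R^m\times L_2^n[a,b]$ with $n\ge1$.

\begin{defn}
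An operator $\mcl P$ is a \textbf{Partial Integral (PI) operator}, written $\mcl P\in\PI$, if
\[
\Bigl(\mcl P\bmat{x_0\\ \mbf x}\Bigr)(s)=\bmat{Px_0+\int_a^bQ_1(\theta)\mbf x(\theta)d\theta\\[1mm]
Q_2(s)x_0+R_0(s)\mbf x(s)+\int_a^sR_1(s,\theta)\mbf x(\theta)d\theta+\int_s^bR_2(s,\theta)\mbf x(\theta)d\theta}
\]
for a real matrix $P$ and real polynomial matrices $Q_j,R_j$. We call $R_0$ the multiplier and $R_1,R_2$ the kernels.
\end{defn}

PI operators are closed under sums, products and adjoints~\cite{gpde}. Let $X_{\rm pol}$ be the dense subspace of vectors in $X$ whose function component is a polynomial. It is invariant under PI operators on $X$, and an operator $\mcl B:\R^{n_w}\to X$ is PI exactly when its columns lie in $X_{\rm pol}$.

\subsection{Induced Norms}

A system $G=\{\mcl T,\mcl A,\mcl B,\mcl C\}$ consists of bounded operators $\mcl T,\mcl A:X\to X$, $\mcl B:\R^{n_w}\to X$ and $\mcl C:X\to\R^{n_z}$. Its dual is $G^*=\{\mcl T^*,\mcl A^*,\mcl C^*,\mcl B^*\}$, and the signals of $G^*$ carry a bar. We read the PIE in integrated form.

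\begin{defn}\label{def:norms}
Locally integrable functions $w,x,z$ on $[0,\infty)$ and a vector $v\in\R^{n_w}$ form a \textbf{solution} of $G$ if
\[
\mcl Tx(t)=\mcl Bv+\int_0^t\bigl(\mcl Ax(\tau)+\mcl Bw(\tau)\bigr)d\tau,\qquad z(t)=\mcl Cx(t)
\]
for almost all $t$. It is a \textbf{forced solution} if $v=0$ and an \textbf{impulse solution} if $w=0$. For $1\le p,q\le\infty$, with $\inf\emptyset=\infty$, define
\begin{align*}
\norm{G}_{q,p}&=\inf\{\gamma>0:\ \norm{z}_{L_q[0,T]}\le\gamma\norm{w}_{L_p[0,T]}\text{ for all $T>0$ and all forced solutions}\},\\
\norm{G}_{q,i}&=\inf\{\gamma>0:\ \norm{z}_{L_q[0,T]}\le\gamma|v|\text{ for all $T>0$ and all impulse solutions}\}.
\end{align*}
\end{defn}

Under the existence assumptions of~\cite{source}, $\norm{G}_{2,i}$ and $\norm{G}_{\infty,2}$ are the impulse-to-energy and energy-to-peak norms of that paper. The peak is an essential supremum, and Lem.~\ref{lem:smooth} shows that smooth solutions give the same value. When impulse solutions are missing, $\norm{G}_{2,i}$ does not measure the response to all impulses. We therefore work with $\norm{G}_{2,1}$, which Thm.~\ref{thm:dual} shows to be an extension of $\norm{G}_{2,i}$.

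\subsection{Hyperbolicity in the Spatial Direction}\label{sec:hyp}

For $\mcl T,\mcl A\in\PI$, let $P,Q_j,R_j$ be the parameters of the pencil $\mcl E(\lambda)=\lambda\mcl T-\mcl A$. They are affine in $\lambda$. We write $M(s,\lambda)$ for the multiplier $R_0$.

\begin{defn}
The pair $\{\mcl T,\mcl A\}$ is \textbf{nondegenerate} if $\det M(s,\lambda)$ is not the zero polynomial and its leading coefficient in $\lambda$ has no zero in $[a,b]$. It is \textbf{regular} if $\mcl E(\lambda)$ is invertible for an unbounded set of $\lambda\in\mathbb C$.
\end{defn}

Nondegeneracy excludes, for example, a transport speed which vanishes at an isolated point. It does not require $\mcl T$ to be injective, and $M^{-1}$ may grow like any power of $\lambda$.

Choose an $n\times r$ polynomial matrix $Z(s)$, $r\ge1$, such that each of $Q_2,R_1,R_2$ is $Z(s)$ times a polynomial matrix which is independent of $s$ and affine in $\lambda$. The choice $Z=[I,sI,\dots,s^lI]$ works for large $l$. Write $R_1-R_2=Z(s)K(\theta,\lambda)$. Using $\int_s^b=\int_a^b-\int_a^s$, we obtain
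\begin{equation}\label{eq:split}
\mcl E(\lambda)=\mcl E_0(\lambda)+\mcl Z\mcl L(\lambda),\qquad
\mcl E_0\bmat{x_0\\ \mbf x}=\bmat{x_0\\ M\mbf x+Z\int_a^sK\mbf x\,d\theta},\qquad
\mcl Z\bmat{\xi_0\\ \xi_1}=\bmat{\xi_0\\ Z\xi_1},
\end{equation}
where $\mcl L(\lambda):X\to\R^{m+r}$ is affine in $\lambda$ with PI coefficients. The \emph{spatial ODE} of a nondegenerate pair is
\begin{equation}\label{eq:ode}
y'=F(s,\lambda)y,\qquad F=-KM^{-1}Z.
\end{equation}
By nondegeneracy there are $R\ge2$ and a bounded convex complex neighborhood $\Omega$ of $[a,b]$ such that $M^{-1}$ and $F$ are holomorphic and bounded by $|\lambda|^N$ for $s\in\Omega$, $|\lambda|\ge R$. The transition matrix $\Phi(s,\theta,\lambda)$ of Eqn.~\eqref{eq:ode} is then holomorphic for $s,\theta\in\Omega$, $|\lambda|>R$. The equation $M\mbf x+Z\int_a^sK\mbf x\,d\theta=\mbf f$ has the unique solution
\[
\mbf x=M^{-1}(\mbf f-Zy),\qquad y(s)=\int_a^s\Phi(s,\theta,\lambda)(KM^{-1}\mbf f)(\theta)d\theta,
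\]
which is the usual inversion formula for semi-separable kernels~\cite{gohberg}. Hence
\begin{equation}\label{eq:E0}
\norm{\mcl E_0(\lambda)^{-1}}\le|\lambda|^N\Phi_*(\lambda),\qquad \Phi_*(\lambda):=\max_{s,\theta\in[a,b]}\norm{\Phi(s,\theta,\lambda)}.
\end{equation}

We next reduce Eqn.~\eqref{eq:ode} to a scalar equation. The cyclic vector theorem, in the constructive form of~\cite{katz}, gives a row $c_0$ with entries in the field $\R(s,\lambda)$ such that $c_0,\dots,c_{r-1}$ are linearly independent over this field, where $c_{j+1}=c_j'+c_jF$. Define $\alpha_j\in\R(s,\lambda)$ by
\[
c_r+\alpha_1c_{r-1}+\dots+\alpha_rc_0=0 .
\]
Let $\deg\alpha_j$ be the degree in $\lambda$ of the numerator minus that of the denominator, with $\deg 0=-\infty$.

\begin{defn}\label{def:hyp}
A nondegenerate pair is \textbf{spatially hyperbolic} if $\deg\alpha_j\le j$ for all $j$, and the polynomial
\[
\chi(s,\mu)=\mu^r+\beta_1(s)\mu^{r-1}+\dots+\beta_r(s),\qquad \beta_j=\lim_{\lambda\to\infty}\lambda^{-j}\alpha_j\in\R(s),
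\]
has only real roots $\mu$ for all but finitely many $s\in[a,b]$.
\end{defn}

Multiple roots and zero roots are allowed. All results below hold for every admissible choice of $Z$, $K$ and $c_0$.

\subsection{Problem Formulation}

We say that a pair $\mcl T,\mcl A\in\PI$ has the \textbf{duality property} if
\[
\norm{G}_{2,1}=\norm{G^*}_{\infty,2}\qquad\text{for all }n_w,n_z\text{ and all }\mcl B,\mcl C\in\PI,
\]
with equality in $[0,\infty]$. The problem is to determine which pairs have this property. Thm.~\ref{thm:iff} answers this for all pairs in terms of excitability. Thm.~\ref{thm:main} shows that, for nondegenerate pairs,
\[
\text{duality property}\iff\text{regular and spatially hyperbolic}.
\]

\section{Duality for Excitable Systems}\label{sec:duality}

In this section, we replace well-posedness by excitability and show that nothing weaker gives the duality property.

Let $\D$ be the set of smooth functions $\R\to\R$ which vanish for all sufficiently negative $t$. No growth condition is imposed as $t\to\infty$. A function with values in a Banach space is \emph{of class $\D$} if it has the same two properties. Titchmarsh's theorem~\cite{mikusinski} states that
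\[
\min\supp(f*g)=\min\supp f+\min\supp g
\]
for nonzero, locally integrable scalar functions with supports bounded below. Thus a nonzero scalar factor can be cancelled from a convolution identity, and $\D$ has a field of fractions $\F$ with respect to convolution.

A \textbf{trajectory} of $G$ is a triple $w,x,z$ of class $\D$ with $\mcl T\dot x=\mcl Ax+\mcl Bw$ and $z=\mcl Cx$ on $\R$. Trajectories may be added, shifted, differentiated, and convolved with elements of $\D$. If a solution is extended by zero to $t<0$ and $\varphi\in\D$, then $\varphi*x$ is the state of a trajectory with input $\varphi v+\varphi*w$.

\begin{defn}
The system $G$ is \textbf{excitable} if for each $j$ it has a trajectory with input $k_je_j$, where $0\ne k_j\in\D$. The pair $\{\mcl T,\mcl A\}$ is excitable if $G$ is excitable for all $\mcl B\in\PI$.
\end{defn}

By the preceding remark, each of the two well-posedness assumptions of~\cite{source} implies that the system concerned is excitable. If $G$ is excitable, then $k=k_1*\dots*k_{n_w}$ is nonzero and every $w\in k*\D^{n_w}$ is the input of a trajectory. The next lemma shows that these inputs suffice for computing norms. Its second statement is a form of the Titchmarsh--Foia\c{s} density theorem.

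\begin{lem}\label{lem:smooth}
\leavevmode
\begin{enumerate}
\item $\norm{G}_{q,p}$ is the infimum of all $\gamma>0$ such that $\norm{z}_{L_q(-\infty,T]}\le\gamma\norm{w}_{L_p(-\infty,T]}$ for all $T\in\R$ and all trajectories.
\item If $0\ne k\in\D$ and $h\in L_1^l[0,T]$, then $\norm{h}_{L_q[0,T]}=\sup_u\int_0^Tu(T-t)^\top h(t)dt$, where $u$ ranges over the elements of $k*\D^l$ which vanish for $t\le0$ and satisfy $\norm{u}_{L_{q'}[0,T]}\le1$.
\end{enumerate}
\end{lem}
\begin{proof}
1) A sufficiently delayed trajectory is a forced solution. Conversely, convolve a forced solution with a smooth $\varphi_\epsilon\ge0$ of unit mass supported in $[0,\epsilon]$. The result is a trajectory with $\norm{\varphi_\epsilon*w}_{L_p(-\infty,T]}\le\norm{w}_{L_p[0,T]}$. Along a sequence $\epsilon\to0$ we have $\varphi_\epsilon*z\to z$ almost everywhere, so the inequality passes to the limit.

2) Since $k*\D$ is unchanged by shifting $k$, we may assume $\min\supp k=0$. Let $g\in L_2[0,T]$ be such that $g(T-\cdot)$ is orthogonal on $[0,T]$ to $k*f$ for all $f\in C_c^\infty(0,\infty)$. Then $(g*k*f)(T)=0$ for all such $f$, so $g*k=0$ on $[0,T]$, and $g=0$ by Titchmarsh's theorem. Hence the functions $k*f$ are dense in $L_2[0,T]$. Their primitives lie in $k*\D$, vanish for $t\le0$, and approximate every element of $C_c^\infty(0,T)$ uniformly on $[0,T]$. The claim follows because the formula holds when $u$ ranges over smooth, compactly supported functions.
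\end{proof}

In particular, if $G$ is excitable and all its trajectories satisfy $z=g*w$ for a locally integrable $g$ supported in $[0,\infty)$, then H\"older's inequality and Lem.~\ref{lem:smooth} give
\begin{equation}\label{eq:kernelnorm}
\norm{G}_{\infty,q'}=\sup_{|u|=1}\norm{g^\top u}_{L_q[0,\infty)} .
\end{equation}
For trajectories, the intertwining identity of~\cite{hinf,source} has no boundary terms.

\begin{lem}\label{lem:inter}
Any trajectories of $G$ and $G^*$ satisfy $\bar z^\top*w=\bar w^\top*z$.
\end{lem}
\begin{proof}
Fix $T$. The function $t\mapsto\ip{\bar x(T-t)}{\mcl Tx(t)}$ has compact support, and its derivative is $\bar z(T-t)^\top w(t)-\bar w(T-t)^\top z(t)$. Integrate over $\R$.
\end{proof}

\begin{thm}\label{thm:dual}
Suppose $G$ and $G^*$ are excitable, and let $1\le p,q\le\infty$.
\begin{enumerate}
\item $\norm{G}_{q,p}=\norm{G^*}_{p',q'}$.
\item If $G$ has an impulse solution for every $v$, then $\norm{G}_{q,i}=\norm{G}_{q,1}=\norm{G^*}_{\infty,q'}$.
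\item If $\norm{G}_{2,1}$ or $\norm{G}_{\infty,2}$ is finite, there is a unique $g\in L_2^{n_z\times n_w}[0,\infty)$ such that $z=g*w$ and $\bar z=g^\top*\bar w$ on all trajectories. Moreover,
\[
\norm{G}_{2,1}^2=\lambda_{\max}\Bigl(\int_0^\infty g^\top g\,dt\Bigr),\qquad
\norm{G}_{\infty,2}^2=\lambda_{\max}\Bigl(\int_0^\infty gg^\top dt\Bigr),
\]
and $\norm{G}_{H_2}^2:=\tr\int_0^\infty gg^\top dt$ takes the same value for $G$ and $G^*$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $k,\bar k\ne0$ be such that $G$ accepts all inputs in $k*\D^{n_w}$ and $G^*$ accepts all inputs in $\bar k*\D^{n_z}$.

\noindent\textbf{Proof of 1):} Suppose $\gamma=\norm{G^*}_{p',q'}$ is finite. Take a trajectory of $G$, shifted so that it vanishes for $t\le0$, and let $T>0$. Any $\bar w\in\bar k*\D^{n_z}$ which vanishes for $t\le0$ is the input of a dual trajectory. The state of this trajectory may be nonzero before $t=0$, but its output is not, because $\gamma$ is finite. By Lem.~\ref{lem:inter},
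\[
\int_0^T\bar w(T-t)^\top z(t)dt=\int_0^T\bar z(T-t)^\top w(t)dt\le\gamma\norm{\bar w}_{L_{q'}[0,T]}\norm{w}_{L_p[0,T]}.
\]
Lem.~\ref{lem:smooth} now gives $\norm{G}_{q,p}\le\gamma$. Exchanging $G$ and $G^*$ gives the reverse inequality.

\noindent\textbf{Proof of 2):} Let column $j$ of $g$ be the output of an impulse solution with $v=e_j$. Convolve an arbitrary impulse solution with $0\ne\varphi\in\D$, apply Lem.~\ref{lem:inter}, and cancel $\varphi$. This gives $v^\top\bar z=\bar w^\top*z$ for every dual trajectory. Taking $v=e_j$ shows that $\bar z=g^\top*\bar w$. Taking $\bar w=\bar ke_j$ then shows that every impulse solution has $z=gv$. Thus $\norm{G}_{q,i}=\sup_{|v|=1}\norm{gv}_{L_q[0,\infty)}$, which equals $\norm{G^*}_{\infty,q'}$ by Eqn.~\eqref{eq:kernelnorm}. The remaining equality is 1).

\noindent\textbf{Proof of 3):} By 1) and symmetry, we may assume $\norm{G}_{\infty,2}<\infty$. On trajectories, $w|_{(-\infty,0]}\mapsto z(0)$ is then a well-defined bounded linear map on a subspace of $L_2^{n_w}(-\infty,0]$. By the Riesz theorem, $z(0)=\int_0^\infty g(t)w(-t)dt$ for some $g\in L_2$, and shifting gives $z=g*w$. Taking $w=ke_j$ and cancelling $k$ shows that $g$ is unique and, by Lem.~\ref{lem:inter}, that $\bar z=g^\top*\bar w$. The two formulae follow from Eqn.~\eqref{eq:kernelnorm} and 1). Finally, $\tr gg^\top=\tr g^\top g$.
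\end{proof}

Statement 2) with $q=2$ contains the main theorem of~\cite{source}. The cases $p=q=2$ and $(q,p)=(\infty,1)$ give the identities of~\cite{hinf} and~\cite{i2p} for systems without feedthrough. We now prove the converse.

\begin{thm}\label{thm:iff}
Given $\mcl T,\mcl A\in\PI$, the following are equivalent.
\begin{enumerate}
\item $\{\mcl T,\mcl A\}$ has the duality property.
\item $\{\mcl T,\mcl A\}$ and $\{\mcl T^*,\mcl A^*\}$ are excitable.
\item $\norm{G}_{q,p}=\norm{G^*}_{p',q'}$ for all $\mcl B,\mcl C\in\PI$ and all $1\le p,q\le\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
Thm.~\ref{thm:dual} shows that 2) implies 3), and 1) is a case of 3). Suppose that $\{\mcl T,\mcl A\}$ is not excitable. Then there is $\mbf b\in X_{\rm pol}$, necessarily nonzero, such that every trajectory of $\mcl T\dot x=\mcl Ax+\mbf bw$ has $w=0$.

If one of these trajectories has $x\ne0$, take $\mcl B=0$ and $\mcl C\in\PI$ with $\mcl Cx\ne0$. Then all $L_p\to L_q$ gains of $G$ are infinite, and all those of $G^*$ are zero.

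Otherwise, take $\mcl B=\mbf b$ and $\mcl C^*=[\mcl T^*\mbf b,\ -\mcl A^*\mbf b]\in\PI$. The only trajectory of $G$ is zero, so all its gains vanish. However, for any $f\in\D$,
\[
\bar w=(\dot f,f),\qquad \bar x=f\mbf b,\qquad \bar z=\norm{\mbf b}^2f
\]
is a trajectory of $G^*$, so no gain of $G^*$ vanishes.

In both cases 1) fails. Since the argument covers all exponents, it also applies, with the two systems exchanged, when $\{\mcl T^*,\mcl A^*\}$ is not excitable.
\end{proof}

\noindent\textbf{Note:} The failure is not caused by our use of $\norm{G}_{2,1}$. Suppose that every trajectory of $\mcl T^*\dot{\bar x}=\mcl A^*\bar x+\mbf b\bar w$ has $\bar w=0$. For $\varrho>0$, append a scalar state and let $G$ be
\begin{equation}\label{eq:append}
\dot\zeta=-\zeta+w,\qquad \partial_t(\mcl Tx)=\mcl Ax,\qquad z=\bigl(\zeta,\ \varrho\zeta+\ip{\mbf b}{x}\bigr).
\end{equation}
For every $v$ there is a smooth impulse solution $(\zeta,x)=(e^{-t}v,0)$. Dual trajectories have $\bar w_2=0$, and hence $\dot{\bar z}=-\bar z+\bar w_1$. Therefore $\norm{G}_{2,i}^2\ge(1+\varrho^2)/2$, while $\norm{G^*}_{\infty,2}^2=1/2$.

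\section{A Resolvent Condition and State Feedback}\label{sec:resolvent}

Having reduced duality to excitability, we need a way to construct trajectories. The following lemma allows $\mcl E(\lambda)^{-1}$ to have poles arbitrarily far to the right.

\begin{lem}\label{lem:mult}
Let $\mcl E(\lambda)=\lambda\mcl T-\mcl A=\mcl E_0(\lambda)+\mcl Z\mcl L(\lambda)$, where $\mcl E_0$ and $\mcl L$ are affine in $\lambda$ with real bounded coefficients and $\mcl Z:\R^l\to X$. Suppose that, for some $0<\rho<1$ and $R\ge2$,
\[
\norm{\mcl E_0(\lambda)^{-1}}\le\exp(C\re\lambda+C|\lambda|^\rho)\qquad\text{for }\re\lambda\ge R.
\]
Let $S=I+\mcl L\mcl E_0^{-1}\mcl Z$, and suppose $\Delta=\det S$ is not identically zero on this half-plane. Then $G$ and $G^*$ are excitable for all $\mcl B$ and $\mcl C$.
\end{lem}
\begin{proof}
Put $\mcl N=\Delta\mcl E_0^{-1}-\mcl E_0^{-1}\mcl Z\operatorname{adj}(S)\mcl L\mcl E_0^{-1}$. Since $\mcl E\mcl E_0^{-1}\mcl Z=\mcl ZS$ and $\mcl L\mcl E_0^{-1}\mcl E=S\mcl L$, we have $\mcl E\mcl N=\mcl N\mcl E=\Delta I$. Both $\mcl N$ and $\Delta$ are holomorphic and bounded by $\exp(C_1\re\lambda+C_1|\lambda|^\rho)$ for some $C_1$.

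Fix $\rho_1\in(\rho,1)$. On the half-plane, $\re\lambda^{\rho_1}\ge\cos(\rho_1\pi/2)|\lambda|^{\rho_1}$. After multiplication by $\exp(-C_1\lambda-\lambda^{\rho_1})$, therefore, $\mcl N$ and $\Delta$ decay faster than any power of $|\lambda|$. Let $\mcl U$ and $k$ be the inverse Laplace transforms of these two products. They are real and smooth, they vanish for $t\le0$, and $k\ne0$. They satisfy
\[
\mcl T\dot{\mcl U}-\mcl A\mcl U=\dot{\mcl U}\mcl T-\mcl U\mcl A=kI .
\]
Thus $\mcl U\mcl Be_j$ and $\mcl U^*\mcl C^*e_j$ are the states of primal and dual trajectories with input $ke_j$.
\end{proof}

In this setting, if a proxy norm is finite, then $\mcl C\mcl U\mcl B=g*k$. The Laplace transform of $g$ thus equals $\mcl C(\lambda\mcl T-\mcl A)^{-1}\mcl B$ wherever $\re\lambda>R$ and $\Delta\ne0$, so $\norm{G}_{H_2}$ is the usual $H_2$ norm.

A first consequence is that duality survives arbitrary state feedback on a well-posed plant. Semigroup generation for the plant can be certified by the test in~\cite{jagt}. Nothing is assumed about the closed loop, although the gain acts on the PIE state and so may be unbounded in the PDE state.

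\begin{cor}\label{cor:fb}
Suppose $\mcl T$ is injective and $A=\mcl A\mcl T^{-1}$, with domain $\ran\mcl T$, generates a $C_0$-semigroup on $X$. For any bounded $\mcl B_2:\R^{n_u}\to X$ and $\mcl K:X\to\R^{n_u}$, and any $\mcl B,\mcl C$ and matrix $D$, the system
\[
G_{\mcl K}=\{\mcl T,\ \mcl A+\mcl B_2\mcl K,\ \mcl B,\ \mcl C+D\mcl K\}
\]
and its dual are excitable. Furthermore, suppose that bounded operators $\mcl P=\mcl P^*\succcurlyeq\epsilon I$, $\epsilon>0$, and $\mcl Q$, and a symmetric matrix $\Theta$ satisfy
\[
(\mcl A\mcl P+\mcl B_2\mcl Q)\mcl T^*+\mcl T(\mcl A\mcl P+\mcl B_2\mcl Q)^*+\mcl B\mcl B^*\preccurlyeq0,\qquad
\bmat{\Theta&\mcl C\mcl P+D\mcl Q\\ (\mcl C\mcl P+D\mcl Q)^*&\mcl P}\succcurlyeq0 .
\]
Then $\mcl K=\mcl Q\mcl P^{-1}$ gives $\norm{G_{\mcl K}}_{\infty,2}^2\le\lambda_{\max}(\Theta)$ and $\norm{G_{\mcl K}}_{H_2}^2\le\tr\Theta$.
\end{cor}
\begin{proof}
Take $\mcl E_0=\lambda\mcl T-\mcl A=(\lambda-A)\mcl T$, $\mcl Z=\mcl B_2$ and $\mcl L=-\mcl K$. For $\lambda,\lambda_0$ in the resolvent set of $A$, $\mcl E_0$ is a bounded bijection and
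\[
\mcl E_0(\lambda)^{-1}=\mcl E_0(\lambda_0)^{-1}\bigl[I-(\lambda-\lambda_0)(\lambda-A)^{-1}\bigr].
\]
This is $O(|\lambda|)$ on a right half-plane and tends strongly to zero as $\lambda\to+\infty$. Hence $\Delta\to1$, and Lem.~\ref{lem:mult} applies.

For the second claim, let $\mcl C_{\mcl K}=\mcl C+D\mcl K$. A Schur complement gives $\mcl C_{\mcl K}\mcl P\mcl C_{\mcl K}^*\preccurlyeq\Theta$. Fix $u\in\R^{n_z}$ and take a dual trajectory with input $uf$, $f\in\D$. By the first inequality and Cauchy--Schwarz, $V(t)=\ip{\mcl T^*\bar x}{\mcl P\mcl T^*\bar x}+\int_{-\infty}^t|\bar z|^2$ satisfies
\[
\dot V\le2f\ip{\mcl C_{\mcl K}^*u}{\mcl P\mcl T^*\bar x}\le2|f|\,(u^\top\Theta u)^{1/2}V^{1/2}.
\]
So the $L_1\to L_2$ gain from $f$ to $\bar z$ is at most $(u^\top\Theta u)^{1/2}$. By Thm.~\ref{thm:dual}, the same number bounds the energy-to-peak gain from $w$ to $u^\top z$. Hence $g$ exists and $\int_0^\infty gg^\top dt\preccurlyeq\Theta$.
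\end{proof}

Inequalities of this form are standard~\cite{source,manual}. The corollary adds that they are valid without a well-posedness assumption on the closed loop or its dual.

\section{Growth Estimates for the Spatial ODE}\label{sec:growth}

From here on, $\{\mcl T,\mcl A\}$ is a nondegenerate pair of PI operators, split as in Eqn.~\eqref{eq:split}. To apply Lem.~\ref{lem:mult}, we must bound $\Phi_*$. We begin with an upper and a lower estimate for general linear ODEs.

\begin{lem}\label{lem:upper}
Let $E,\tilde E:[0,\ell]\to\mathbb C^{r\times r}$ be $C^1$ and continuous, respectively, with $\norm{E},\norm{E'},\norm{\tilde E}\le L$ and $L\ge1$. For $|\lambda|\ge2$, the transition matrix $\Psi$ of $\xi'=(\lambda E+\tilde E)\xi$ from $0$ to $\ell$ satisfies
\[
\log\norm{\Psi}\le\int_0^\ell\max_{\mu\in\operatorname{spec}E(\sigma)}|\re(\lambda\mu)|\,d\sigma+C(1+\ell)L|\lambda|^{r/(r+1)}\log|\lambda|,
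\]
where $C$ depends only on $r$.
\end{lem}
\begin{proof}
Let $\epsilon=|\lambda|^{-1/(r+1)}$, and divide $[0,\ell]$ into at most $1+\ell\epsilon^{-r}$ intervals of length at most $\epsilon^r$. On one such interval, let $E_0$ be the value of $E$ at a point where the integrand is smallest. Choose a unitary $U$ with $U^*E_0U$ upper triangular, and put $V=U\diag(1,\epsilon,\dots,\epsilon^{r-1})$. Then $\lambda V^{-1}E_0V$ differs from its diagonal by at most $CL|\lambda|\epsilon=CL\epsilon^{-r}$, and
\[
\norm{V^{-1}(\lambda(E-E_0)+\tilde E)V}\le\epsilon^{1-r}L(|\lambda|\epsilon^r+1)\le2L\epsilon^{-r}.
\]
The logarithmic growth rate of $|V^{-1}\xi|$ is therefore at most the integrand plus $CL\epsilon^{-r}$. Returning to $\xi$ costs a factor $\norm{V}\norm{V^{-1}}\le|\lambda|$ on each interval. Multiplying the estimates gives the claim.
\end{proof}

\begin{lem}\label{lem:lower}
Let $H_0\in\mathbb C^{r\times r}$ have an eigenvalue with positive real part. There are $\epsilon,\eta,C>0$ with the following property. If $H$ is continuous and $\norm{H(\sigma)-H_0}\le\epsilon$ on a compact interval containing $0$, then there are a column solution of $\xi'=H\xi$ and a row solution of $\psi'=-\psi H$ with
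\[
\psi\xi=1,\quad|\xi(0)|=1,\qquad|\xi(\sigma)|\le Ce^{\eta\sigma}\ \ (\sigma\le0),\qquad|\psi(\sigma)|\le Ce^{-\eta\sigma}\ \ (\sigma\ge0).
\]
\end{lem}
\begin{proof}
Choose $\eta>0$ so that $H_0-\eta I$ has an eigenvalue in the open right half-plane and none on the imaginary axis. Extend $H$ to the right by a constant, and let $\Psi$ be its transition matrix. The roughness theorem~\cite[Lecture~4]{coppel} states that an exponential dichotomy on a half-line persists under perturbations of sufficiently small supremum norm, with uniform constants and with projections of the same rank. Applied to $H-\eta I$, it gives a nonzero projection $P_u$ such that $\norm{\Psi(\sigma,0)P_u}\le Ce^{\eta\sigma}$ for $\sigma\le0$ and $\norm{P_u\Psi(0,\sigma)}\le Ce^{-\eta\sigma}$ for $\sigma\ge0$. Take a unit vector $\xi(0)\in\ran P_u$ and $\psi(0)=\xi(0)^*P_u$.
\end{proof}

We apply these lemmas in companion coordinates. Let $\Gamma$ have rows $c_0,\dots,c_{r-1}$, and let $\co(\alpha_j)$ be the companion matrix with ones on the superdiagonal and last row $(-\alpha_r,\dots,-\alpha_1)$. For a nonvanishing scalar $\omega(s,\lambda)$, the substitution $\xi=\diag(1,\omega^{-1},\dots,\omega^{1-r})\Gamma y$ turns Eqn.~\eqref{eq:ode} into
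\begin{equation}\label{eq:scaled}
\xi'=\Bigl[\omega\co(\omega^{-j}\alpha_j)-\frac{\omega'}{\omega}\diag(0,1,\dots,r-1)\Bigr]\xi .
\end{equation}
These coordinates may be singular. Take a common polynomial denominator of the $\alpha_j$ and the entries of $\Gamma^{\pm1}$. Let $\Sigma\subset\mathbb C$ be the finite set of zeros of its leading coefficient in $\lambda$. For $0<\delta\le1$ and suitable $C,N$, the denominator is at least half of its leading term in modulus whenever
\begin{equation}\label{eq:region}
s\in\Omega,\qquad\operatorname{dist}(s,\Sigma)\ge\delta,\qquad|\lambda|\ge C\delta^{-N}.
\end{equation}
In this region $\norm{\Gamma^{\pm1}}\le|\lambda|^N$. If $\deg\alpha_j\le j$ for all $j$, then $\lambda^{-j}\alpha_j-\beta_j$ has negative degree, and the choice $\omega=\lambda$ gives, in the same region,
\begin{equation}\label{eq:normal}
\xi'=(\lambda E+\tilde E)\xi,\qquad E(s)=\co(\beta_j(s)),\qquad\norm{E},\norm{E'},\norm{\tilde E}\le C\delta^{-N}.
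\end{equation}
The eigenvalues of $E(s)$ are the roots of $\chi(s,\cdot)$. They may be unbounded near $\Sigma$. We will show that their singularities are integrable, and then pass around $\Sigma$ in the complex plane.

\begin{prop}\label{prop:growth}
If $\deg\alpha_j\le j$ for all $j$, then $\Phi_*(\lambda)\le e^{C|\lambda|}$ for large $|\lambda|$. If the pair is spatially hyperbolic, there is $\rho\in(0,1)$ such that
\begin{equation}\label{eq:growth}
\Phi_*(\lambda)\le\exp\bigl(C|\re\lambda|+C|\lambda|^\rho\bigr)\qquad\text{for large }|\lambda| .
\end{equation}
\end{prop}
\begin{proof}
\textbf{Step 1.} Take a closed rectangle in $\Omega$ whose interior contains $[a,b]$ and whose boundary avoids $\Sigma$. Gronwall's inequality, applied to Eqn.~\eqref{eq:normal} along the boundary, gives $\norm{\Phi(s,\theta,\lambda)}\le e^{C_0|\lambda|}$ for $s,\theta$ on the boundary and large $|\lambda|$. Since $\Phi$ is holomorphic in $s$ and in $\theta$, the maximum principle extends this bound to the whole rectangle. This proves the first claim.

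\textbf{Step 2.} Let $s_0\in\Sigma\cap[a,b]$, let $n_j\ge0$ be the order of the pole of $\beta_j$ at $s_0$, and put $\nu=\max_jn_j/j$. Every root of $\chi$ satisfies $|\mu|\le2\max_j|\beta_j|^{1/j}$, and so is $O(|s-s_0|^{-\nu})$ for complex $s$ near $s_0$. We claim that $\nu<1$.

Suppose $\nu\ge1$. As $s\downarrow s_0$, the matrix $E_\nu(s)=\co((s-s_0)^{j\nu}\beta_j(s))$ tends to a companion matrix with a nonzero last row. This limit has a nonzero eigenvalue, so for some $\vartheta$ the matrix $H_0=e^{\mathrm i\vartheta}E_\nu(s_0+)$ has a positive eigenvalue. Take $\epsilon,\eta$ from Lem.~\ref{lem:lower}. Fix $\delta_0>0$ such that $(s_0,s_0+\delta_0]$ lies in the rectangle and avoids $\Sigma$, and such that $\norm{E_\nu-E_\nu(s_0+)}\le\epsilon/2$ on this interval.

Now fix $\delta\in(0,\delta_0)$, let $\lambda\to\infty$ with $\arg\lambda=\vartheta$, and take $\omega=\lambda(s-s_0)^{-\nu}$. Then Eqn.~\eqref{eq:scaled} reads $\xi'=\omega(E_\nu+o(1))\xi$, uniformly on $[s_0+\delta,s_0+\delta_0]$. Apply Lem.~\ref{lem:lower} in the variable $\sigma=-|\lambda|\int_{s-s_0}^{\delta_0}u^{-\nu}du$. The change from $y$ to $\xi$ and its inverse are polynomially bounded in $\lambda$, so
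\[
C_0\ge\liminf|\lambda|^{-1}\log\norm{\Phi(s_0+\delta_0,s_0+\delta,\lambda)}\ge\eta\int_\delta^{\delta_0}u^{-\nu}du .
\]
The right side is unbounded as $\delta\to0$. This contradiction proves the claim. Let $\nu<1$ now denote the largest of these exponents, or zero if there is none.

\textbf{Step 3.} Suppose the pair is spatially hyperbolic. With $N$ as in Eqns.~\eqref{eq:region} and~\eqref{eq:normal}, put $\delta=|\lambda|^{-\epsilon_0}$, where $0<\epsilon_0(N+1)<1/(r+1)$. Remove from $[a,b]$ the open discs of radius $\delta$ centered at the points of $\Sigma\cap[a,b]$, and add their boundary circles. For large $|\lambda|$, the resulting set satisfies Eqn.~\eqref{eq:region}. Any two of its points are joined within it by a bounded number of real segments and circular arcs.

Apply Lem.~\ref{lem:upper} to Eqn.~\eqref{eq:normal} on each piece, parameterized by arc length, with $L=C\delta^{-N-1}$. On a segment the roots of $\chi$ are real, and by Step~2 their largest modulus is integrable over $[a,b]$. The integral in the lemma is then at most $C|\re\lambda|$. On an arc it is at most $C|\lambda|\delta^{1-\nu}$. For $s,\theta$ in the set, we obtain
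\[
\log\norm{\Phi(s,\theta,\lambda)}\le C|\re\lambda|+C|\lambda|^{1-\epsilon_0(1-\nu)}+C|\lambda|^{\epsilon_0(N+1)+r/(r+1)}\log|\lambda| ,
\]
where the last term absorbs the change of coordinates. Both exponents are less than one. The maximum principle extends the bound to $s$ and $\theta$ inside the discs, which proves Eqn.~\eqref{eq:growth}.
\end{proof}

\section{A Necessary and Sufficient Test for Duality}\label{sec:main}

Prop.~\ref{prop:growth} and Lem.~\ref{lem:mult} will give sufficiency. For necessity, we show that a failure of hyperbolicity produces rapidly decaying solutions of the spatial ODE, and that such solutions are incompatible with excitability.

\subsection{An Obstruction to Excitability}

By a \emph{ray} we mean a set $\arg\lambda=\vartheta$ with $|\vartheta|<\pi/2$.

\begin{defn}\label{def:fast}
A point $s_1\in(a,b)$ is \textbf{fast} if for every $T>0$ there are $h>0$, a ray and, for large $\lambda$ on this ray, solutions of $y'=Fy$ and $\psi'=-\psi F$ with $\psi y=1$, such that
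\begin{enumerate}
\item $|y|\le|\lambda|^N$ on $[s_1-h,s_1]\subset[a,b]$ and $|\psi|\le|\lambda|^N$ on $[s_1,s_1+h]\subset[a,b]$;
\item $y(s_1-h)$ and $\psi(s_1+h)$ are $O(e^{-T\re\lambda})$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:fast}
Suppose that, uniformly near $s_1\in(a,b)$ as $\lambda\to\infty$ in the right half-plane, Eqn.~\eqref{eq:ode} takes the form $\xi'=\lambda^\kappa(E(s)+o(1))\xi$ under a linear change of variables which is polynomially bounded in $\lambda$ together with its inverse. Let $E$ be real and continuous. Then $s_1$ is fast if $\kappa>1$ and $E(s_1)$ has a nonzero eigenvalue, or if $\kappa=1$ and $E(s_1)$ has a nonreal eigenvalue.
\end{lem}
\begin{proof}
If $\kappa>1$, then $\kappa\vartheta$ ranges over an interval of length greater than $\pi$. Hence $H_0=e^{\mathrm i\kappa\vartheta}E(s_1)$ has an eigenvalue with positive real part for some ray. For small $h$, apply Lem.~\ref{lem:lower} with $\sigma=|\lambda|^\kappa(s-s_1)$ and return to the original variables. Condition 1) holds, and the two endpoint values are $O(|\lambda|^Ne^{-\eta h|\lambda|^\kappa})$, which gives 2).

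If $\kappa=1$, then $H_0=\mathrm iE(s_1)$ has an eigenvalue with positive real part, because nonreal eigenvalues occur in conjugate pairs. Take $\epsilon,\eta$ from Lem.~\ref{lem:lower}. For small $h$ and all $\vartheta$ close to $\pi/2$, we have $\norm{e^{\mathrm i\vartheta}E(s)-H_0}\le\epsilon/2$ for $|s-s_1|\le h$. Choose such a $\vartheta<\pi/2$ with $T\cos\vartheta<\eta h$, and argue as before.
\end{proof}

Trajectories need not have Laplace transforms, so we truncate. For $f$ of class $\D$ which vanishes for $t\le0$, and for fixed $T$, let $\hat f(\lambda)=\int_0^Te^{-\lambda t}f(t)dt$. This is bounded for $\re\lambda\ge0$. Write $\approx$ for equality up to $O(|\lambda|^Ne^{-T\re\lambda})$, for some $N$, along a given ray. Integration by parts and Fubini's theorem give $\widehat{\dot f}\approx\lambda\hat f$ and $\widehat{f*g}\approx\hat f\hat g$.

\begin{lem}\label{lem:PL}
Let $f$ be scalar and $0<\tau\le T$. If $\hat f=O(e^{-\tau\re\lambda})$ along one ray, then $f=0$ on $[0,\tau]$.
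\end{lem}
\begin{proof}
The function $\int_0^\tau e^{\lambda(\tau-t)}f(t)dt$ is entire of exponential type and is bounded on the closed left half-plane. It is also bounded on the ray, where it differs from $e^{\lambda\tau}\hat f$ by a bounded term. The two remaining sectors have opening less than $\pi$, so the function is bounded by the Phragm\'en--Lindel\"of theorem. It is therefore constant, and it tends to zero as $\lambda\to-\infty$. Uniqueness of the Laplace transform completes the proof.
\end{proof}

\begin{prop}\label{prop:nec}
Suppose $\{\mcl T,\mcl A\}$ and $\{\mcl T^*,\mcl A^*\}$ are excitable.
\begin{enumerate}
\item Some interval $(a,a+\delta)$, $\delta>0$, contains no fast point.
\item If also $\Phi_*(\lambda)\le e^{C_0|\lambda|}$ for large $|\lambda|$, then there is no fast point in $(a,b)$, and the pair is regular.
\end{enumerate}
\end{prop}
\begin{proof}
In this proof, products of functions of time are convolutions, and $\lambda$ acts on them as $\partial_t$. Ranks, kernels and ranges of matrices of such functions are taken over $\F$.

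\textbf{Step 1: complementary solutions of the spatial ODE and its adjoint.} The operator $\mcl Z$ and the coefficients of $\mcl L$ are PI. By excitability, convolution to obtain a common input, and differentiation, there are $0\ne k\in\D$ and functions $\mcl X(t):\R^{m+r}\to X$ and $\mcl Y(t):X\to\R^{m+r}$ of class $\D$ with
\[
\mcl E\mcl X=k\mcl Z,\qquad\mcl Y\mcl E=k\mcl L .
\]
Then $k\mcl Y\mcl Z=\mcl Y\mcl E\mcl X=k\mcl L\mcl X$, and we may cancel $k$. With Eqn.~\eqref{eq:split}, this gives
\begin{equation}\label{eq:W}
W:=kI-\mcl L\mcl X=kI-\mcl Y\mcl Z,\qquad\mcl E_0\mcl X=\mcl ZW,\qquad\mcl Y\mcl E_0=W\mcl L .
\end{equation}
Let $W_1$ consist of the last $r$ rows of $W$, let $\mbf x$ be the function component of $\mcl X$, and define $Y(s)=\int_a^sK\mbf x\,d\theta-W_1$. Then
\begin{equation}\label{eq:Y}
M\mbf x+ZY=0,\qquad Y'=K\mbf x,\qquad Y(a)=-W_1 .
\end{equation}
Let the $l\ge0$ rows of a matrix $\Xi$ with entries in $\D$ be a basis of the left kernel of $W$. Then $\Xi\mcl Y\mcl E_0=0$. Write $\Xi\mcl Y$ as the map $(f_0,\mbf f)\mapsto\phi_0f_0+\int_a^b\phi\mbf f\,ds$, and define $\bar Y(s)=\int_s^b\phi Z\,d\theta$. Changing the order of integration in $\Xi\mcl Y\mcl E_0=0$ gives $\phi_0=0$ and
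\begin{equation}\label{eq:Ybar}
\phi M+\bar YK=0,\qquad\bar Y'=-\phi Z,\qquad\bar Y(b)=0 .
\end{equation}
Both $Y$ and $\bar Y$ are of class $\D$ with values in the continuous functions of $s$. By Eqns.~\eqref{eq:Y} and~\eqref{eq:Ybar}, $(\bar YY)'=\phi M\mbf x-\phi M\mbf x=0$. Hence $\bar Y(s)Y(s)=0$ for all $s$.

By Eqn.~\eqref{eq:W}, $[0,\ \bar Y(a)]=\Xi\mcl Y\mcl Z=k\Xi$. Thus $\bar Y(a)$ has rank $l$, and the first $m$ entries of every left null vector of $W$ vanish. The left kernel of $W_1$ therefore has dimension $l$, so $Y(a)$ has rank $r-l$. Consequently, the condition
\begin{equation}\label{eq:rank}
\rank Y(s)+\rank\bar Y(s)\ge r
\end{equation}
holds at $s=a$. It also holds near $a$, because a nonzero minor is nonzero at some time $t$, and its value at that time is continuous in $s$.

Eqns.~\eqref{eq:Y} and~\eqref{eq:Ybar} are time-invariant, so after a delay we may take truncated transforms. Eliminating $\hat{\mbf x}$ and $\hat\phi$ by means of the polynomially bounded matrix $M^{-1}$ gives
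\begin{equation}\label{eq:approx}
\hat Y'\approx F\hat Y,\qquad\hat{\bar Y}'\approx-\hat{\bar Y}F,
\end{equation}
with the errors measured in $L_2[a,b]$.

\textbf{Step 2: a point $s_1$ satisfying Eqn.~\eqref{eq:rank} is not fast.} At such a point, $\ran Y(s_1)=\ker\bar Y(s_1)$. A projection of $\F^r$ onto this subspace has $Y(s_1)$ as a left factor, and the complementary projection has $\bar Y(s_1)$ as a right factor. Clearing denominators, we obtain matrices $U,\bar U$ over $\D$ and $0\ne k_1\in\D$ with
\[
k_1I=Y(s_1)U+\bar U\bar Y(s_1).
\]
Delay all factors by a common amount, and $k_1$ by twice that amount, so that all functions involved vanish for $t\le0$. Fix $T>1$ such that $k_1$ is not zero on $[0,T-1]$.

Suppose $s_1$ is fast, and take $h$, the ray, $y$ and $\psi$ from Defn.~\ref{def:fast}. By Eqn.~\eqref{eq:approx}, $(\psi\hat Y)'\approx0$ on $[s_1,s_1+h]$. Also $(\psi\hat Y)(s_1+h)\approx0$, since $\hat Y$ is bounded. Hence $(\psi\hat Y)(s_1)\approx0$. The same argument on $[s_1-h,s_1]$ gives $(\hat{\bar Y}y)(s_1)\approx0$. Evaluating at $s_1$, we find
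\[
\hat k_1=\psi\hat k_1y\approx(\psi\hat Y)\hat Uy+\psi\hat{\bar U}(\hat{\bar Y}y)\approx0 .
\]
By Lem.~\ref{lem:PL}, $k_1=0$ on $[0,T-1]$, a contradiction. Together with Step~1, this proves 1).

\textbf{Step 3: the ranks are constant.} Assume the bound in 2). Suppose $Y(s_0)f=0$ for some $s_0\in[a,b]$ and $f\in\D^{m+r}$. The function $y=Yf$, suitably delayed, satisfies $\hat y'\approx F\hat y$ and $\hat y(s_0)=0$. Variation of constants gives $\hat y(s)=O(e^{-(T-C_0-1)\lambda})$ as $\lambda\to+\infty$, for every $s$. Since $T$ is arbitrary, Lem.~\ref{lem:PL} gives $y(s)=0$. So the kernel of $Y(s)$ does not depend on $s$. The same argument applies to the left kernel of $\bar Y(s)$. Thus Eqn.~\eqref{eq:rank} holds on all of $[a,b]$, and by Step~2 there is no fast point.

\textbf{Step 4: regularity.} Let $S=I+\mcl L\mcl E_0^{-1}\mcl Z$. For $|\lambda|>R$, $\mcl E(\lambda)$ is invertible if and only if $S(\lambda)$ is. After a common delay of $k$, $\mcl X$ and $W$, Eqn.~\eqref{eq:W} gives $\mcl E_0\hat{\mcl X}\approx\mcl Z\hat W$ and $\hat W+\mcl L\hat{\mcl X}\approx\hat kI$. By Eqn.~\eqref{eq:E0},
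\[
S\hat W=\hat kI+O(e^{-(T-C_0-1)\lambda})\qquad\text{as }\lambda\to+\infty .
\]
If the pair is not regular, then $S(\lambda)$ has a unit left null vector for every large $\lambda$. Multiplying by this vector gives $\hat k=O(e^{-(T-C_0-1)\lambda})$ for every $T$. Then $k=0$ by Lem.~\ref{lem:PL}, a contradiction.
\end{proof}

\subsection{The Main Result}

\begin{thm}\label{thm:main}
Let $\mcl T,\mcl A\in\PI$ be a nondegenerate pair. The following are equivalent.
\begin{enumerate}
\item $\norm{G}_{2,1}=\norm{G^*}_{\infty,2}$ for all $\mcl B,\mcl C\in\PI$.
\item $\norm{G}_{q,p}=\norm{G^*}_{p',q'}$ for all $\mcl B,\mcl C\in\PI$ and all $1\le p,q\le\infty$.
\item The pair is regular and spatially hyperbolic.
\end{enumerate}
In this case, all statements of Thm.~\ref{thm:dual} apply. In particular, $\norm{G}_{2,i}=\norm{G^*}_{\infty,2}$ whenever $G$ has an impulse solution for every $v$.
\end{thm}
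\begin{proof}
By Thm.~\ref{thm:iff}, it suffices to show that 3) holds if and only if the pair and its adjoint are excitable.

Suppose 3) holds. Prop.~\ref{prop:growth} and Eqn.~\eqref{eq:E0} give the bound required in Lem.~\ref{lem:mult}, after enlarging $R$. The determinant $\Delta$ is holomorphic on the connected set $|\lambda|>R$, and it is nonzero wherever $\mcl E(\lambda)$ is invertible. By regularity, it cannot vanish identically on a half-plane. Lem.~\ref{lem:mult} now gives excitability.

Conversely, suppose both pairs are excitable. Let $\kappa=\max_j(\deg\alpha_j)/j$, and assume $\kappa>1$. With $\omega=\lambda^\kappa$, Eqn.~\eqref{eq:scaled} reads $\xi'=\lambda^\kappa(E_\kappa+o(1))\xi$ away from $\Sigma$, where $E_\kappa=\co(\lim\lambda^{-j\kappa}\alpha_j)$. At least one of these limits is a nonzero rational function of $s$, so $E_\kappa(s)$ has a nonzero eigenvalue for all but finitely many $s$. By Lem.~\ref{lem:fast}, all but finitely many points of $(a,b)$ are fast. This contradicts statement 1) of Prop.~\ref{prop:nec}.

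Hence $\deg\alpha_j\le j$ for all $j$, and $\Phi_*\le e^{C|\lambda|}$ by Prop.~\ref{prop:growth}. Statement 2) of Prop.~\ref{prop:nec} shows that the pair is regular and has no fast point. By Eqn.~\eqref{eq:normal} and Lem.~\ref{lem:fast}, $\chi(s,\cdot)$ has only real roots for $s\in(a,b)\setminus\Sigma$.
\end{proof}

When $M^{-1}$ stays bounded as $\lambda\to\infty$, no cyclic vector is needed.

\begin{cor}\label{cor:explicit}
Let $\mcl T,\mcl A\in\PI$ be a nondegenerate pair for which $M_\infty(s)=\lim_{\lambda\to\infty}M(s,\lambda)^{-1}$ exists on $[a,b]$. Let $T_1,T_2$ be the kernels of $\mcl T$. The pair has the duality property if and only if it is regular and
\[
\Lambda(s)=-M_\infty(s)\bigl(T_1(s,s)-T_2(s,s)\bigr)
\]
has only real eigenvalues for every $s\in[a,b]$.
\end{cor}
\begin{proof}
By Cramer's rule and nondegeneracy, $M_\infty$ is smooth and $M^{-1}=M_\infty+O(1/\lambda)$ uniformly on $[a,b]$. Let $K_1$ be the coefficient of $\lambda$ in $K$, so that $Z(s)K_1(s)=T_1(s,s)-T_2(s,s)$. Then $F=\lambda E+O(1)$ with $E=-K_1M_\infty Z$, and $E$ has the same nonzero eigenvalues as $-M_\infty ZK_1=\Lambda$.

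If these are real, Lem.~\ref{lem:upper} gives Eqn.~\eqref{eq:growth}, and a regular pair has the duality property as in the proof of Thm.~\ref{thm:main}. Conversely, Gronwall's inequality gives $\Phi_*\le e^{C|\lambda|}$. By Thm.~\ref{thm:iff} and Prop.~\ref{prop:nec}, a pair with the duality property is regular and has no fast point. The eigenvalues are then real on $(a,b)$ by Lem.~\ref{lem:fast}, and on $[a,b]$ by continuity.
\end{proof}

\noindent\textbf{Note:} Suppose $\mcl T$ has zero multiplier. Nondegeneracy then means that the multiplier $A_0(s)$ of $\mcl A$ is invertible on $[a,b]$, and $\Lambda(s)=A_0(s)^{-1}(T_1(s,s)-T_2(s,s))$. Since $\mcl T$ is compact, regularity is equivalent to invertibility of $\lambda\mcl T-\mcl A$ at a single $\lambda$.

\section{Examples}\label{sec:examples}

The first two examples are well-posed systems which violate one hypothesis of~\cite{source} each. The others locate the boundary of the duality property. We write $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, and $\mcl G\in\PI$ for the inverse of $\partial_s^2$ on $[0,1]$ with Dirichlet conditions.

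\medskip\noindent\textbf{Example 1: A delay equation.} Example~1 of~\cite{source} is $\dot\zeta(t)=-\zeta(t-\frac12)+2w(t)$, $z=2\zeta$. In its PIE, $\mcl Tx$ consists of the current value and the history of $\zeta$, and every element of $\ran\mcl T$ has a continuous history. For an impulse solution, $\mcl Tx$ would be the mild solution with initial value $2v$ and zero history. If $v\ne0$, its history has a jump for all $0<t<\frac12$, so no impulse solution exists. Nevertheless, the equation generates a $C_0$-semigroup, so Cor.~\ref{cor:fb} applies with $\mcl K=0$. Since the system is stable and scalar, Thm.~\ref{thm:dual} gives $\norm{G}_{2,1}=\norm{G^*}_{\infty,2}=\norm{G}_{H_2}$. This agrees with the bounds computed in~\cite{source}.

\medskip\noindent\textbf{Example 2: A beam with a boundary sensor.} Consider a damped, hinged Euler--Bernoulli beam with velocity $u_1$, curvature $u_2$ and shear force output,
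\[
\dot u=J\partial_s^2u-u+(s-s^2)e_1w,\qquad u(t,0)=u(t,1)=0,\qquad z=\partial_su_2(t,0).
\]
Here $\mcl T=\mcl G$, $\mcl A=J-\mcl G$ and $\mcl C^*=-(1-s)e_2$. Impulse solutions exist, and their PIE states decay like $e^{-t}$. For a forced solution of the dual, the coefficient $\xi=\int_0^1\bar x\sin(j\pi s)ds$ satisfies
\[
\dot\xi=(j^2\pi^2J-I)\xi+j\pi e_2\bar w,\qquad\xi(0)=0.
\]
Dual solutions are therefore unique. If one existed for every $\bar w\in L_2$, the map $\bar w\mapsto\bar x$ from $L_2[0,1]$ to $L_1([0,1];X)$ would be closed, and hence bounded. But $\bar w=\cos(j^2\pi^2t)$ gives $|\xi(t)|=j\pi(1-e^{-t})/2+O(1/j)$ on $[0,1]$, which is unbounded in $j$. So the dual is not well-posed. However, $J\partial_s^2$ is skew-adjoint, so Cor.~\ref{cor:fb} applies and Eqn.~\eqref{eq:source} holds, with both sides finite.

\medskip\noindent\textbf{Example 3: Equations of higher order.} Let $\dot u=\sum_{j=0}^dD_j(s)\partial_s^ju$, where $d\ge2$, the $D_j$ are polynomial, and $D_d$ is invertible on $[a,b]$. Take any two-point boundary conditions which admit a PIE representation with state $\partial_s^du$, as in~\cite{jagt}. Then $T_1-T_2=(s-\theta)^{d-1}I/(d-1)!$, so $\Lambda=0$. The duality property thus holds if and only if the differential operator has a nonempty resolvent set. This includes the backward heat equation $\dot u=-\partial_s^2u$ with Dirichlet conditions.

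\medskip\noindent\textbf{Example 4: Wave and Laplace equations.} Let $\ddot u=c(s)\partial_s^2u$ with Dirichlet conditions, where the polynomial $c$ has no zero in $[0,1]$. With state $(\dot u,\partial_s^2u)$, we have $\mcl T=\diag(I,\mcl G)$ and
\[
M=\bmat{\lambda&-c\\-1&0},\qquad Z=\bmat{0&0\\1&s},\qquad K=\lambda\bmat{0&-\theta\\0&1}.
\]
The pair is nondegenerate. It is regular, since $\lambda^2\mcl G-c$ is invertible outside a discrete set of $\lambda$. As $M^{-1}$ is unbounded in $\lambda$, we use Thm.~\ref{thm:main}. The row $c_0=(1,s)$ gives $c_1=(0,1)$ and $c_2=\lambda^2c_0/c$, so $\chi=\mu^2-1/c(s)$. The duality property holds if and only if $c>0$.

\medskip\noindent\textbf{Example 5: Cauchy--Riemann equations.} Let $\dot u=J\partial_su$ on $[0,1]$ with $u(t,0)=0$, so that $\mcl Tx=\int_0^sx\,d\theta$ and $\mcl A=J$. The pencil is invertible for every $\lambda$, but $\Lambda=J^{-1}$ has eigenvalues $\pm\mathrm i$, and the duality property fails. This can also be seen directly. For a trajectory of $\mcl T^*\dot{\bar x}=\mcl A^*\bar x+e_1\bar w$, the function $\mcl T^*\bar x-e_1\int_{-\infty}^t\bar w$ solves the Cauchy--Riemann equations in $\R\times(0,1)$. It is therefore real analytic. It vanishes for sufficiently negative $t$, and so it vanishes identically. Letting $s\to1$ gives $\bar w=0$. With $\mbf b=e_1$, Eqn.~\eqref{eq:append} is thus a PIE which has a solution for every impulse and satisfies
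\[
\norm{G}_{2,i}\ge\sqrt{1+\varrho^2}\,\norm{G^*}_{\infty,2}>0 .
\]

\section{Conclusions}

We have shown that duality of the two $H_2$ proxy norms of a PIE, and of all its induced $L_p\to L_q$ norms, requires only one nonzero signal for each primal and dual input channel. This covers every state-feedback loop around a plant which generates a semigroup. For nondegenerate pairs $\{\mcl T,\mcl A\}$, duality for all input and output operators is equivalent to regularity together with spatial hyperbolicity. The necessity statements concern all $\mcl B$ and $\mcl C$ at once, and the identity may still hold for a particular choice when the test fails. For degenerate pairs, Thm.~\ref{thm:iff} and Cor.~\ref{cor:fb} remain valid, but we do not have an algebraic test.

\end{document}
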